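# Steady Planar Flows without Stagnation Have $\mathrm{Re}^{1/2}$ Degrees of Freedom: Capacity Laws for Sparse Sensors and Gaussian Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounds for sparse-sensor flow reconstruction usually treat the flow as a generic Sobolev function, which hides the Reynolds number in a constant. We determine the dependence on the Reynolds number for steady planar Navier–Stokes flows in the interior of a region where the speed lies between two fixed positive constants. No boundary condition, smallness, or asymptotic ansatz is assumed.

Our main theorem shows that every such flow obeys Prandtl's scaling to all orders. It is uniformly smooth along streamlines, it varies across them on scales no finer than $\mathrm{Re}^{-1/2}$, and its pressure gradient is bounded independently of $\mathrm{Re}$.

Sharp capacity laws follow. At fixed small error and fixed noise level, order $\mathrm{Re}^{1/2}$ interior point sensors are necessary and sufficient, whereas linear reconstruction needs order $\mathrm{Re}$. A sum of Gaussians with bounded amplitudes needs order $\mathrm{Re}^{3/4}$ anisotropic terms, or order $\mathrm{Re}$ isotropic terms, and these counts suffice. The pressure alone can be recovered with a number of sensors independent of $\mathrm{Re}$.

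## 1 Introduction

Reconstructing a flow from a few point measurements requires two design decisions: how many sensors to install, and how large a model to fit. Both depend on the Reynolds number, because wakes and shear layers become thinner as the viscosity decreases.

Huang et al. [1] raised the capacity question for FluidSplat, a model built from anisotropic Gaussian primitives. For a field of Sobolev smoothness $s$ in dimension $d$, they analyze least squares over a fixed dictionary of $K$ primitives with $N$ readings of noise level $\sigma$. They obtain the scale $K^*\sim(N/\sigma^2)^{d/(2s+d)}$, and their appendix adds a heuristic count of $\mathrm{Re}^{(d-1)/2}$ primitives for one boundary layer. This leaves open how many layers a flow can contain, how they can bend, and whether anisotropy or nonlinear decoding changes the exponents.

These questions concern the regularity of arbitrary solutions at small viscosity. We answer them for steady planar flows away from walls and stagnation. Let $\nu=1/\mathrm{Re}$. If $m\le|u|\le1$ in a disc, with $m>0$, then in a smaller disc

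$$
|\nabla p|\le C(m),\qquad |(u\cdot\nabla)^j\nabla^k u|\le C(m,j,k)\,\nu^{-k/2}\quad\text{for all }j,k\ge0 .
$$

Boundary-layer theory postulates this scaling for wakes and mixing layers. Here it follows from the two bounds on the speed.

The estimate leads to the following worst-case counts for this class, at fixed small $L^2$ error and fixed positive noise level. The first four rows have matching upper and lower bounds.

| Resource | Order |
|---|---|
| Interior sensors, best estimator | $\mathrm{Re}^{1/2}$ |
| Anisotropic Gaussians with bounded amplitudes | $\mathrm{Re}^{3/4}$ |
| Isotropic Gaussians with bounded amplitudes | $\mathrm{Re}$ |
| Size of a fixed dictionary, or sensors for a linear estimator | $\mathrm{Re}$ |
| Sensors or primitives for the pressure alone | $O(1)$ |

For this class of flows, we make three contributions.

1. We prove pointwise interior estimates of every order that are uniform in the viscosity (Section 4.1; proof in Appendix B).
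2. We determine the representational cost of anisotropic Gaussians, isotropic Gaussians, and fixed dictionaries (Section 4.2; proof in Appendix C).
3. We determine the order in $\mathrm{Re}$ of the metric entropy and the sensor count, and the minimax risk up to an arbitrarily small loss in the exponent (Section 4.3; proofs in Appendix D).

All lower bounds are witnessed by exact, unforced Navier–Stokes solutions.

## 2 Related Work

**Flow reconstruction and degrees of freedom.** Practical methods range from linear reconstruction in a fixed basis [2] to neural decoders [1, 3]. The theory of determining nodes [4] shows that finitely many point values determine steady states and long-time dynamics for given forcing and boundary conditions. In our setting the inflow is unknown and the readings are noisy.

**Steady flows at small viscosity.** For the Euler equations without stagnation, Hamel and Nadirashvili [5] used an elliptic equation for the flow angle to prove a Liouville theorem. Our pressure equation (7) is the conjugate of theirs, with a viscous source. Analyticity of inviscid streamlines is studied in [6], and inviscid pressure estimates in [7]. Gui, Xie and Xu [8] classify vanishing-viscosity limits under an assumption of local strong convergence.

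Validity results for steady Prandtl expansions [9–11] treat solutions near a prescribed approximate solution. They include no-slip walls, which our estimate does not. Uniform conormal estimates for unsteady flows [12] propagate regularity from the initial data. We are not aware of an earlier all-order, viscosity-uniform estimate that assumes only bounds on the speed. The streamline coordinates we use are due to von Mises; see [13].

**Anisotropic approximation.** Nonlinear Gaussian approximation is developed in [14, 15], and anisotropic Gaussians are tested on flow data in [16]. Our cells follow the parabolic scaling of curvelets [17]. The closest precedent for our exponents is due to Demanet and Ying [18]: a smoothly warped pattern with $n$ oscillations takes $O(n)$ wave atoms, compared with $O(n^{3/2})$ curvelets and $O(n^2)$ wavelets. They assume the layered structure. We derive it from the equations, with a warp that is only uniformly Lipschitz across the layers.

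## 3 Setting

### 3.1 Problem Setting

Let $B_r\subset\mathbb R^2$ be the disc of radius $r$ about the origin. Fix $m\in(0,1)$. For $0<\nu\le1$, set $\mathrm{Re}=1/\nu$ and $\delta=\sqrt\nu$. Let $\mathcal S_\nu$ be the set of smooth solutions of

$$
u\cdot\nabla u+\nabla p=\nu\Delta u,\qquad \operatorname{div}u=0,\qquad m\le|u|\le1\qquad\text{in }B_2, \tag{1}
$$

normalized by $p(0)=0$. Sensors at $x^{(1)},\dots,x^{(N)}\in B_1$ return

$$
y_i=(u,p)(x^{(i)})+\sigma n_i, \tag{2}
$$

where $\sigma>0$ and the $n_i$ are independent standard Gaussian vectors. Errors are measured in $L^2(B_1)$ unless stated otherwise.

A *primitive* is a function $\varphi(x)=\exp(-\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu))$ with $\Sigma$ positive definite. It is *isotropic* if $\Sigma$ is a multiple of the identity.

### 3.2 Overview

The regularity proof couples two estimates. An elliptic equation for the pressure controls the acceleration $u\cdot\nabla u$ by the viscous force $\nu\Delta u$. Conversely, a cancellation in the equation for the vorticity gradient controls the viscous force by the acceleration, with a gain in integrability.

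Alternating the two estimates bounds both quantities in every $L^q$. Higher derivatives then follow in streamline coordinates. In those coordinates the Bernoulli head satisfies Prandtl's equation up to an error $O(\sqrt\nu)$, which gives the pointwise bounds.

## 4 Theoretical Analysis

The constants $c,C,\varepsilon_0,\mathrm{Re}_0>0$ depend only on $m$ and on any parameters shown as subscripts. We write $a\asymp b$ when $cb\le a\le Cb$.

### 4.1 Uniform Regularity

**Theorem 1 (Prandtl scaling).** *Let $(u,p)\in\mathcal S_\nu$. Let $P$ be any product of $k\ge0$ operators chosen from $u\cdot\nabla$, $\sqrt\nu\,\partial_1$ and $\sqrt\nu\,\partial_2$. Then*

$$
\sup_{B_{3/2}}\big(|Pu|+|P\nabla p|\big)\le C_k .
$$

The flows in Appendix C.3 show that the scale $\sqrt\nu$ is attained.

### 4.2 Representational Capacity

Let $K_{\rm an}(\varepsilon)$ be the least $K$ such that every velocity field in $\mathcal S_\nu$ is within $\varepsilon$ of a sum $\sum_{k\le K}\alpha_k\varphi_k$ with $\alpha_k\in\mathbb R^2$ and $|\alpha_k|\le1$. All parameters may depend on the flow. Define $K_{\rm iso}(\varepsilon)$ in the same way with isotropic primitives. Let $K_{\rm lin}(\varepsilon)$ be the least dimension of a linear space that approximates all these fields within $\varepsilon$.

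**Theorem 2 (Primitive counts).** *For $0<\varepsilon\le\varepsilon_0$ and $\mathrm{Re}\ge\mathrm{Re}_0$,*

$$
K_{\rm an}(\varepsilon)\asymp_\varepsilon\mathrm{Re}^{3/4},\qquad K_{\rm iso}(\varepsilon)\asymp_\varepsilon\mathrm{Re},\qquad K_{\rm lin}(\varepsilon)\asymp_\varepsilon\mathrm{Re}.
$$

*Moreover, for every flow in $\mathcal S_\nu$ and every $K\ge1$, there are at most $K$ anisotropic primitives whose normalized scaffold satisfies*

$$
\Big\|u-\frac{\sum_k\varphi_k\,u(\mu_k)}{\sum_k\varphi_k}\Big\|_{L^\infty(B_1)}\le C\big(K^{-1/3}+\mathrm{Re}^{1/2}K^{-2/3}\big). \tag{3}
$$

The pressure is uniformly Lipschitz by Theorem 1. The moment localization lemma of [1] therefore gives it a scaffold error $CK^{-1/2}$ at every Reynolds number.

### 4.3 Sensor Complexity

Write $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|)$ for the covering number. Let $\mathcal U_\nu$ and $\mathcal P_\nu$ be the velocities and pressures in $\mathcal S_\nu$, restricted to $B_1$.

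**Theorem 3 (Degrees of freedom).** *For $0<\varepsilon\le1$ and $\kappa>0$,*

$$
\log\mathcal N(\varepsilon,\mathcal U_\nu,L^\infty)\le C_\kappa\,\mathrm{Re}^{1/2}\varepsilon^{-\kappa},\qquad \log\mathcal N(\varepsilon,\mathcal P_\nu,L^\infty)\le C/\varepsilon .
$$

*For $\mathrm{Re}\ge\mathrm{Re}_0$, also $\log\mathcal N(\varepsilon_0,\mathcal U_\nu,L^2)\ge c\,\mathrm{Re}^{1/2}$.*

Define $R_u=\inf\sup_{\mathcal S_\nu}\mathbb E\|\hat u-u\|_{L^2}^2$. The infimum is over all estimators and all placements of $N$ sensors, including random and adaptive ones. Define $R_p$ in the same way for the pressure.

**Theorem 4 (Minimax risk).** *For $\mathrm{Re}\ge\mathrm{Re}_0$ and $0<\kappa<1$,*

$$
c\min\Big\{1,\frac{\sigma^2\mathrm{Re}^{1/2}}N\Big\}\le R_u\le C_\kappa\Big(\frac{(1+\sigma^2)\mathrm{Re}^{1/2}}N\Big)^{1-\kappa},\qquad R_p\le C\Big(\frac{1+\sigma^2}N\Big)^{2/3}.
$$

*The upper bounds hold for independent uniform sensor locations. They use only velocity readings for $R_u$ and only pressure readings for $R_p$.*

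*If $N\le c\,\mathrm{Re}$, every estimator that is affine in the readings of a nonadaptive layout has worst-case velocity risk at least $c$. A linear estimator reaches risk $\varepsilon^2$ with $C_{\varepsilon,\sigma}\mathrm{Re}$ sensors.*

Walls and stagnation points can be accommodated when a neighborhood of them has small area.

**Corollary 5 (Flows around bodies).** *Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $r,\varepsilon>0$, and let $\nu\le\min\{1,r/4\}$. Consider all smooth steady Navier–Stokes flows in $\Omega$, with arbitrary boundary conditions, such that $|u|\le1$ and*

$$
\big|\{x\in\Omega:\ B_r(x)\not\subset\Omega\cap\{|u|\ge m\}\}\big|\le\varepsilon^2 .
$$

*There is an estimator using $N$ independent uniform velocity sensors in $\Omega$ such that, for all these flows,*

$$
\mathbb E\|\hat u-u\|^2_{L^2(\Omega)}\le8\varepsilon^2+C_{\Omega,r,\varepsilon}(1+\sigma^2)\,\mathrm{Re}^{1/2}/N .
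$$

**Remark 6 (Capacity scale).** At fixed small error and fixed noise, Theorems 2 and 4 give $K_{\rm an}\asymp N^{3/2}$, where $N$ is the number of sensors needed. An optimally instrumented flow in this class can thus require many more primitives than sensors. The variance term $\sigma^2K/N$ in [1] arises when the amplitudes are fitted as independent unknowns. The equations of motion tie them together, so that term does not limit a nonlinear decoder.

## 5 Conclusion

Away from walls and stagnation, a bounded steady planar flow is a stack of $O(\mathrm{Re}^{1/2})$ uniformly smooth stream tubes under a uniformly Lipschitz pressure. This structure fixes the Reynolds-number exponents for sensors and primitives. Anisotropy and nonlinear decoding each give a polynomial gain.

**Limitation and Discussion.** The results are two-dimensional and steady. The sensors lie in the fluid, and we do not claim that wall-mounted sensors attain the upper bounds. Theorem 1 says nothing at walls or stagnation points, and the area condition in Corollary 5 is an assumption on the flow. The Gaussian lower bounds concern unnormalized sums with bounded amplitudes; normalization or large cancelling amplitudes may do better. Our nonlinear estimator is least squares over a finite net and is not computationally efficient.

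## Appendix A. Notation and Preliminaries

**Flow quantities.** Write $v^\perp=(-v_2,v_1)$, $T=u\cdot\nabla$ and $D=\delta\nabla$. Set

$$
\omega=\partial_1u_2-\partial_2u_1,\quad w=\delta\omega,\quad a=Tu,\quad g=\nu\Delta u=(Dw)^\perp,\quad H=p+\tfrac12|u|^2 .
$$

Then (1) gives

$$
\nabla p=g-a,\qquad \nabla H=g-\omega u^\perp,\qquad Tw=\nu\Delta w. \tag{4}
$$

Since $u$ does not vanish on the disc, $u=|u|(\cos\theta,\sin\theta)$ for a smooth function $\theta$. The identity $|u|^2\nabla\theta=u_1\nabla u_2-u_2\nabla u_1$ and incompressibility give

$$
a=|u|^2(\nabla\theta)^\perp. \tag{5}
$$

Taking components along $u$ and $u^\perp$ also gives

$$
|u|^2\partial_2u=(a_2-\omega u_1)u-a_1u^\perp. \tag{6}
$$

By (5), $a/|u|^2$ is divergence free. Hence

$$
\operatorname{div}\big(|u|^{-2}(\nabla p-g)\big)=0. \tag{7}
$$

**Standard results.** We use the following facts.

**(T1)** Let $\operatorname{div}(A\nabla f+F)=0$ in a bounded open set $U\subset\mathbb R^2$, with $A$ bounded and uniformly elliptic. There is $r_0>2$, depending only on the ellipticity bounds, such that

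$$
\|\nabla f\|_{L^q(U')}\le C\big(\|f\|_{L^q(U)}+\|F\|_{L^q(U)}\big)
$$

for $2\le q\le r_0$ and $U'\Subset U$ [19].

**(T2)** If also $\partial_1A\in L^r$ for some $r>2$, this estimate holds for every $q\in[2,\infty)$, with $C$ depending on $\|\partial_1A\|_{L^r}$.

This is a local form of [20, Theorem 2.2]. That theorem gives the $W^{-1,q}\to W^{1,q}$ estimate on the plane for $\operatorname{div}(A\nabla\cdot)-\lambda$, with $\lambda$ large, when the mean oscillation of $A$ in one variable is small on small squares. Here Poincaré's inequality bounds that oscillation by $C\rho^{1-2/r}$ on squares of side $\rho$. Extend $A$ by interpolating to the identity, and apply the theorem to a cutoff of $f$. The cutoff terms are controlled by (T1) with $q=2$ and the embedding $L^2\subset W^{-1,q}$.

**(T3)** Bounded solutions of $f_\tau-bf_{ss}=F$, with $F$ bounded and $b$ between two positive constants, satisfy an interior Hölder estimate (Krylov–Safonov). If $b,F$ are bounded in the parabolic space $C^{k+\gamma}$, $0<\gamma<1$, then $f$ is bounded in $C^{k+2+\gamma}$ in the interior (Schauder). See [21].

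**(T4)** For compactly supported $f$, $0\le j<k$ and $2\le q<\infty$, the Gagliardo–Nirenberg inequality [22] states

$$
\|\nabla^jf\|_{r_j}\le C\|\nabla^kf\|_2^{j/k}\|f\|_q^{1-j/k},\qquad \frac1{r_j}=\frac j{2k}+\frac{1-j/k}q .
$$

It is unchanged if Lebesgue measure is multiplied by a constant.

**(T5)** Suppose that a bounded function $\Phi\ge0$ satisfies $\Phi(\rho)\le\frac12\Phi(\rho')+C_0(\rho'-\rho)^{-b}$ whenever $\rho_0\le\rho<\rho'\le\rho_1$. Then $\Phi(\rho_0)\le C_bC_0(\rho_1-\rho_0)^{-b}$ [23, Lemma 6.1].

**(T6)** In the sup norm, the unit ball of $C^J$ on a square has $\log\mathcal N(\varepsilon)\le C_J\varepsilon^{-2/J}$. The $L$-Lipschitz functions bounded by $L'$ on an interval of length $S$ have $\log\mathcal N(\varepsilon)\le C(LS/\varepsilon+\log(2+L'/\varepsilon))$ [24].

## Appendix B. Navier–Stokes Regularity

In this appendix, "$f\in L^q$" means that the $L^q$ norm of $f$ on each compact subset of its domain is bounded **independently of $\nu$ and of the solution**. The letter $\eta$ denotes a smooth cutoff with $0\le\eta\le1$. The additive constant in $p$ is chosen as in Lemma 7.

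### B.1 Vorticity Estimates

**Lemma 7.** *For a suitable additive constant in $p$, we have $p,Du\in L^q$ for every $q<\infty$, and $Dw\in L^2$.*

*Proof.* The function $p_1=(-\Delta)^{-1}\partial_i\partial_j(\mathbf 1_{B_2}u_iu_j)$ is bounded in $L^q(\mathbb R^2)$ for $1<q<\infty$. The difference $p-p_1$ is harmonic in $B_2$. Its gradient is $\nu\Delta u-\operatorname{div}(u\otimes u)-\nabla p_1$, which is bounded after convolution with a fixed radial mollifier. The mean value property therefore bounds this gradient locally. Choosing $(p-p_1)(0)=0$ gives $p\in L^q$.

Integrating $|Du|^2=\frac\nu2\Delta|u|^2-TH$ against $\eta$ gives $w\in L^2$. Suppose $w\in L^{2j}$ for an integer $j\ge1$. Integrating

$$
(T-\nu\Delta)w^{2j}=-2j(2j-1)w^{2j-2}|Dw|^2
$$

against $\eta$ gives $w^{j-1}Dw\in L^2$. Since $w=\delta\operatorname{curl}u$ and $|u|\le1$, an integration by parts yields

$$
\int\eta^2w^{2j+2}\le\int|D(\eta^2w^{2j+1})|\le C_j\|\eta w^{j+1}\|_2\big(\|\eta w^{j-1}Dw\|_2+\|w^j\nabla\eta\|_2\big).
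$$

Thus $w\in L^{2j+2}$, and by induction $w$ lies in every $L^q$. The Calderón–Zygmund div–curl estimate for $\eta u$ gives the same for $Du$. ∎

The next lemma supplies the gain that drives the proof.

**Lemma 8.** *If $a\in L^r$ with $2\le r<\infty$, then $Dw\in L^{3r/2}$.*

*Proof.* Put $G=Dw$. By (4),

$$
(T-\nu\Delta)G_i=-\partial_iu_j\,G_j,\qquad u\cdot G=\delta\,D\cdot G .
$$

Let $e=u/|u|$ and $n=e^\perp$. We have $e\cdot\nabla u=a/|u|$, and incompressibility gives $n\cdot(n\cdot\nabla u)=-e\cdot(e\cdot\nabla u)$. The remaining entry of $\nabla u$ in this frame enters $G_iG_j\partial_iu_j$ multiplied by $G\cdot e$, and $|G\cdot e|\le C\delta|DG|$. Therefore

$$
|G_iG_j\partial_iu_j|\le C|a||G|^2+C|Du||G||DG|. \tag{8}
$$

Set $\rho=(1+|G|^2)^{1/2}$, $\beta=3r/2$ and $q=\beta-3/2\ge3/2$. Then

$$
(T-\nu\Delta)\frac{\rho^q}q=-\rho^{q-2}|DG|^2-(q-2)\rho^{q-4}|G_iDG_i|^2-\rho^{q-2}G_iG_j\partial_iu_j .
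$$

The first two terms on the right sum to at most $-\frac12\rho^{q-2}|DG|^2$. Apply (8) and Young's inequality to the third, and integrate against $\eta^{q+2}$. With $X=\|\eta\rho\|_\beta$, we obtain

$$
I:=\int\eta^{q+2}\rho^{q-2}|DG|^2\le C\int(1+|a|+|Du|^2)(\eta\rho)^q\le CX^q,
$$

because $1/r+q/\beta=1$.

Next write $\rho^\beta=\rho^{\beta-2}+\rho^{\beta-2}G\cdot Dw$ and integrate the second term by parts:

$$
X^\beta\le CX^{\beta-2}+C\int|w|(\eta\rho)^{\beta-1}+CI^{1/2}\Big(\int w^2(\eta\rho)^{\beta-1/2}\Big)^{1/2}.
$$

By Lemma 7 and Hölder's inequality, the last two terms are at most $CX^{\beta-1}$. Since $X$ is finite, $X\le C$. ∎

### B.2 Streamline Charts

Lemma 7, (7) and (T1) give $\nabla p\in L^2$, so $a\in L^2$. Lemma 8 gives $g\in L^3$. A second use of (T1) gives $\nabla p,a,\nabla\theta\in L^{r_0}$ for some $r_0\in(2,3]$. By Morrey's inequality, $\theta$ has a uniform local modulus of continuity.

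Fix a point $x_0$ in a compact subset of $B_2$. Move it to the origin, and choose the first axis within angle $\pi/16$ of $u(x_0)$. On a disc of uniform radius we then have $|\theta|\le\pi/4$, and hence $u_1\ge m/\sqrt2$.

Let $\nabla\psi=u^\perp$ with $\psi(x_0)=0$, and put $\tau=x_1$. On this disc the map $x\mapsto(\tau,\psi)$ is uniformly bi-Lipschitz. Its image contains $3Q$, where $Q=[-\ell,\ell]^2$ and $\ell>0$ is uniform. The preimage of $Q$ contains $B_\ell(x_0)$. We call these coordinates on $3Q$ a *chart*.

Write $x_2=Y(\tau,\psi)$ and $s=\psi/\delta$. Set

$$
\tilde\nabla=(\partial_\tau,\partial_\psi),\qquad \tilde D=\delta\tilde\nabla=(\delta\partial_\tau,\partial_s),\qquad Z=(\partial_\tau,\partial_s).
$$

The chain rule gives

$$
Y_\tau=\frac{u_2}{u_1},\quad Y_\psi=\frac1{u_1},\quad T=u_1\partial_\tau,\quad \partial_1=\partial_\tau-u_2\partial_\psi,\quad \partial_2=u_1\partial_\psi. \tag{9}
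$$

The vorticity equation and (7) become

$$
\partial_\tau w=\tilde D\cdot(A\tilde Dw),\qquad A=\frac1{u_1}\begin{pmatrix}1&-u_2\\-u_2&|u|^2\end{pmatrix}, \tag{10}
$$

$$
\tilde\nabla\cdot\big(|u|^{-2}A\tilde\nabla p+A'\tilde Dw\big)=0, \tag{11}
$$

where $A'$ is a smooth matrix function of $u$. The matrix $A$ is uniformly elliptic. Norms in a chart use the measure $d\tau\,d\psi$.

**Lemma 9.** *The vector $V=(w,\tilde Dw,\tilde\nabla p)$ lies in $L^q$ for every $q<\infty$.*

*Proof.* We have $\partial_\tau u=a/u_1\in L^{r_0}$, so (T2) applies to (11) in every chart. Together with Lemma 8, this gives

$$
a\in L^r\ \Longrightarrow\ g\in L^{3r/2}\ \Longrightarrow\ \nabla p\in L^{3r/2}\ \Longrightarrow\ a\in L^{3r/2}.
$$

Iterate from $r=2$. ∎

### B.3 Higher Derivatives

**Lemma 10.** *In each chart, $Z^kV\in L^q$ for all $k\ge0$ and $q<\infty$.*

*Proof.* By (4), (6) and (9),

$$
Zu=M(u,\delta)V, \tag{12}
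$$

with $M$ smooth for $\delta\in[0,1]$ and $u$ in its range.

Fix $k\ge1$. Call a *remainder* any finite sum of terms

$$
F(u,\delta)\,Z^{j_1}V\cdots Z^{j_l}V,\qquad l\le k+1,\qquad j_1+\dots+j_l\le k-1,
$$

with $F$ smooth. We denote remainders by $\mathcal R$. If $P$ is a product of $k$ components of $Z$ or $\tilde D$, then (12) shows that $P(F(u)V)=F(u)PV+\mathcal R$.

For $1\le\rho<3$, let $\Phi(\rho)=1+\sum_{j\le k}\|Z^jV\|_{L^2(\rho Q)}$. Fix $\rho_1<3$ and take $\rho<\rho'\le\rho_1$. Apply (T4), in the variables $(\tau,s)$ and with $q=2k(k+1)$, to a cutoff of $V$. For each term of a remainder,

$$
\sum_i\frac1{r_{j_i}}\le\frac{k-1}{2k}+\frac{k+1}q=\frac12 .
$$

Hölder's inequality and Lemma 9 therefore bound the $L^2$ norm of a remainder on $\frac{\rho+\rho'}2Q$ by

$$
C_k(\rho'-\rho)^{-C_k}\,\Phi(\rho')^{1-1/k}. \tag{13}
$$

Applying $P$ to (10) gives $\partial_\tau Pw=\tilde D\cdot(A\tilde DPw+\mathcal R)$. Testing with $\eta^2Pw$ yields

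$$
\|\eta\tilde DPw\|_2\le C(1+\|\tilde\nabla\eta\|_\infty)\big(\|Pw\|_{L^2(\operatorname{supp}\eta)}+\|\mathcal R\|_{L^2(\operatorname{supp}\eta)}\big). \tag{14}
$$

We now obtain a bound of the form (13) for every component of $Z^kV$. The four steps use successively smaller squares, all containing $\rho Q$.

1. For $P=\tilde DZ^{k-1}$, the function $Pw$ is a remainder. So (14) bounds $\tilde D^2Z^{k-1}w$.
2. By (10), $\partial_\tau Z^{k-1}w=A_{ij}\tilde D_i\tilde D_jZ^{k-1}w+\mathcal R$. Also, $\partial_sZ^{k-1}w$ is a remainder. This bounds $Z^kw$.
3. Now (14) with $P=Z^k$ bounds $Z^k\tilde Dw$.
4. Apply $Z^k$ to (11) and test with $\eta^2Z^kp$. Since $Z^kp$ is a remainder, step 3 gives the bound for $Z^k\tilde\nabla p$.

Lower derivatives of $V$ are remainders. Thus $\Phi(\rho)$ is bounded by (13). Young's inequality and (T5) give $Z^kV\in L^2$.

Since $k$ was arbitrary, (T4) with large $k$ and $q$ places each fixed derivative of $V$ in every Lebesgue space of finite exponent. ∎

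### B.4 Proof of Theorem 1

Let $\mathcal A$ be the algebra of functions on a chart all of whose $Z$-derivatives lie in every $L^q$, $q<\infty$. By Lemma 10 and (12), it contains $V$ and all smooth functions of $u$. By (5), it contains $\tilde\nabla\theta$.

The embedding $W^{1,4}\subset L^\infty$ in the variables $(\tau,\psi)$ now gives

$$
Z^kp,\ Z^k\theta\in L^\infty,\qquad \delta Z^kf\in L^\infty\quad\text{for all }f\in\mathcal A\text{ and }k\ge0. \tag{15}
$$

For the last assertion, note that $\tilde\nabla(\delta Z^kf)=\tilde DZ^kf$.

By (9), $g=(-u_1w_s,\ \delta w_\tau-u_2w_s)$. The formula for $\nabla H$ in (4) becomes

$$
H_s=-w+\delta\frac{g_2}{u_1},\qquad H_\tau=\frac{u\cdot g}{u_1}=\frac{-|u|^2w_s+\delta u_2w_\tau}{u_1}. \tag{16}
$$

Eliminating $w_s$ gives Prandtl's equation in von Mises form, with an error term:

$$
H_\tau-\frac{\sqrt{2(H-p)}}{\cos\theta}\,H_{ss}=\delta f,\qquad f=\frac{u_2w_\tau}{u_1}-\frac{|u|^2}{u_1}\,\partial_s\Big(\frac{g_2}{u_1}\Big)\in\mathcal A. \tag{17}
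$$

The diffusion coefficient lies in $[m,\sqrt2]$, and $H$ is bounded. By (15), all $(\tau,s)$-derivatives of $p$, $\theta$ and $\delta f$ are bounded.

Because $\delta\le1$, each point of $2Q$ has a square neighborhood of uniform size in the variables $(\tau,s)$ that lies in $\frac52Q$. There (T3) gives a Hölder bound for $H$, and hence for the diffusion coefficient. Repeated Schauder estimates then bound every $Z^kH$.

Since $u=\sqrt{2(H-p)}\,(\cos\theta,\sin\theta)$, every $Z^ku$ is bounded. By (9), $T$ and $D$ are combinations of the components of $Z$ with coefficients smooth in $(u,\delta)$. Finally, $\nabla p=(D\cdot D)u-Tu$. We conclude that

$$
|Z^ku|+|Z^k\nabla p|\le C_k\quad\text{on }2Q, \tag{18}
$$

and that the same bounds hold for products of $T$ and $D$. Covering $\overline{B_{3/2}}$ by charts proves the theorem. ∎

**Charts used below.** Cover $\overline{B_1}$ by a fixed finite family of discs $B_\ell(x_0)$. Choose each chart axis from sixteen fixed, equally spaced directions. By (9) and (18), on $2Q$,

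$$
1\le Y_\psi\le C,\qquad |\partial_\tau^jf|+|\partial_\tau^j\partial_\psi f|\le C_j\quad\text{for }f\in\{Y,p\}\text{ and }j\ge0. \tag{19}
$$

These bounds remain valid with the normalization $p(0)=0$.

## Appendix C. Approximation Theory

This appendix proves Theorem 2.

Put $U=(1+m)/2$. If $(u,p)$ solves the equations with viscosity $\nu/U$, then $(Uu,U^2p)$ solves them with viscosity $\nu$. For the lower bounds here and in Appendix D, it therefore suffices to construct flows whose speed is sufficiently close to $1$.

### C.1 Upper Bounds

**Cells.** Let $h>0$ be small. In each chart, take the nodes $(\tau_i,\psi_j)=(i\sqrt h,jh)\in\frac32Q$. There are $O(h^{-3/2})$ of them. Let $\mu_{ij}$ be the corresponding physical points. Attach to each node the affine coordinates

$$
X_1=\frac{x_1-\tau_i}{\sqrt h},\qquad X_2=\frac{x_2-Y(\tau_i,\psi_j)-Y_\tau(\tau_i,\psi_j)(x_1-\tau_i)}h,
$$

and put $d_{ij}=1+|X_1|+|X_2|$. On $2Q$, Taylor's formula and (19) give

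$$
\frac{|\psi-\psi_j|}h\le|X_2|+CX_1^2,\qquad |X_2|\le C\Big(\frac{|\psi-\psi_j|}h+X_1^2\Big). \tag{20}
$$

At physical points outside the preimage of $2Q$, we have $d_{ij}\ge ch^{-1/2}$. In either case, at most $CR^3$ nodes have $d_{ij}(x)\le R$. Hence

$$
\sup_x\sum_{i,j}d_{ij}(x)^{-4}\le C. \tag{21}
$$

**The normalized scaffold.** Take $\varphi_{ij}=e^{-|X|^2/2}$ for all nodes of all charts. By (20), their sum is at least $c$ on $B_1$. By (18) and (20),

$$
|u(x)-u(\mu_{ij})|\le C(\sqrt h+h/\delta)\,d_{ij}(x)^2 .
$$

This also holds outside the chart, where $d_{ij}\ge ch^{-1/2}$. By (21), the scaffold error is at most $C(\sqrt h+h/\delta)$. Choosing $h\asymp K^{-2/3}$ proves (3). For bounded $K$, the estimate is trivial.

**Anisotropic sums.** Take $h=\delta$. Split $u$ by a fixed partition of unity on $\overline{B_1}$ subordinate to the discs $B_\ell(x_0)$. Split each piece again by the tensor-product hat functions of the nodes.

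By (20), each resulting piece is supported in a fixed disc in its coordinates $X$. On its support, $|Y_\tau-Y_\tau(\tau_i,\psi_j)|\le C\sqrt\delta$, so

$$
\partial_{X_1}=\sqrt\delta\,\partial_\tau+O(1)\,\partial_s,\qquad \partial_{X_2}=u_1\partial_s .
$$

The pieces are therefore uniformly Lipschitz in $X$.

Convolve a piece with a narrow Gaussian in $X$, and replace the integral by a fine Riemann sum. This gives $C_\varepsilon$ primitives, with amplitudes at most $1$, that approximate the piece with pointwise error at most $\varepsilon d_{ij}^{-4}$. By (21), the total error is at most $C\varepsilon$. Thus $K_{\rm an}(\varepsilon)\le C_\varepsilon\delta^{-3/2}$.

**Isotropic sums and linear spaces.** Theorem 1 gives $|\nabla u|\le C/\delta$. The same construction on physical squares of side $\delta$ gives $K_{\rm iso}(\varepsilon)\le C_\varepsilon\delta^{-2}$. Piecewise constants on squares of side $c\varepsilon\delta$ give $K_{\rm lin}(\varepsilon)\le C_\varepsilon\delta^{-2}$.

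### C.2 Lower Bounds for Gaussian Sums

**An oscillating spiral flow.** We use one of Hamel's spiral solutions [25]. Take polar coordinates $(r,\vartheta)$ about a pole at a large distance $R=R(m)$ from the origin. Set

$$
t=\vartheta+\log r,\qquad b=(\partial_2t,-\partial_1t),\qquad u=F(t)\,b .
$$

Then $|u|=\sqrt2|F|/r$ and $\omega=-2F'/r^2$. The vorticity equation reads $\nu(F'''-2F''+2F')+FF'=0$. It holds if $F=F_0+v$, where $F_0=R/\sqrt2$ and

$$
\nu v''-2\nu v'+(F_0+2\nu)v+\tfrac12v^2=0. \tag{22}
$$

The range of $t$ on $B_2$ has length at most $1$. Prescribe $v=1$ and $v'=0$ at its right endpoint. The energy

$$
E=\tfrac12\nu v'^2+\tfrac12(F_0+2\nu)v^2+\tfrac16v^3
$$

satisfies $0\le E'=2\nu v'^2\le4E$ as long as $|v|\le F_0$. Integrating backward shows that, on the whole range,

$$
|v|\le2,\qquad |\delta v'|+|\nu v''|\le C,\qquad E\ge c .
$$

The speed is $1+O(1/R)$, as required.

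Fix a nonzero cutoff $0\le\chi\in C_c^\infty(B_1)$, and define the bounded test field

$$
\Psi=-\chi\,\nu v''(t)\,b/|b|^2 .
$$

Let $\tilde\chi(t)\,dt$ be the image of $\chi\,dx$ under $t$. Its density is smooth and compactly supported. Integration by parts gives

$$
\langle u,\Psi\rangle=\int\tilde\chi\,\nu v'^2+O(\delta).
$$

Testing (22) with $\tilde\chi v$ gives

$$
\int\tilde\chi\,\nu v'^2=\int\tilde\chi\big((F_0+2\nu)v^2+\tfrac12v^3\big)+O(\delta).
$$

Hence $\int\tilde\chi E\le\frac32\int\tilde\chi\,\nu v'^2+C\delta$. For small $\delta$, it follows that $\langle u,\Psi\rangle\ge c$.

**Correlation with one primitive.** Put $\Gamma=\delta v'(t)$. Along any straight line with arclength parameter $l$, direct differentiation gives $dt/dl=(l-l_0)/r^2$ for some $l_0$.

On a segment $I\subset B_1$, the part where $|l-l_0|<\sqrt\delta$ contributes $O(\sqrt\delta)$ to $\int_I\Gamma\,dl$. On the rest,

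$$
\Gamma=\delta\,\frac{r^2}{l-l_0}\,\frac{d}{dl}v(t),
$$

and the middle factor has supremum and total variation $O(\delta^{-1/2})$. Integrating by parts gives

$$
\Big|\int_I\Gamma\,dl\Big|\le C\sqrt\delta. \tag{23}
$$

Let $\varphi$ be any primitive, and let $e$ be the direction of its long axis. Its variation along each line is at most $2$, so $\|\nabla\varphi\|_{L^1(B_1)}\le C$. Separating variables along the principal axes gives $\|\partial_e\nabla\varphi\|_{L^1(\mathbb R^2)}\le C$, for any widths.

Let $\mathcal V=\nabla t/|\nabla t|^2$, so that $\nu v''=\delta\,\mathcal V\cdot\nabla\Gamma$. Each component of $\int\varphi\Psi$ equals $\delta\int\Gamma f$, where $f=\operatorname{div}(\varphi\chi_1\mathcal V)$ for a fixed $\chi_1\in C_c^\infty(B_1)$. The preceding bounds give $\|\partial_ef\|_1\le C$. Integrating by parts along lines parallel to $e$ and using (23), we obtain

$$
\Big|\int\varphi\Psi\Big|\le C\delta^{3/2}.
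$$

If $\varphi$ is isotropic, then $\|\nabla f\|_1\le C$. Since $\Gamma=\delta\,\mathcal V\cdot\nabla(v\circ t)$, a second integration by parts improves the bound to $C\delta^2$.

Finally, if $\|u-\sum_k\alpha_k\varphi_k\|_2\le\varepsilon_0$, pairing with $\Psi$ gives $\sum_k|\alpha_k|\,|\int\varphi_k\Psi|\ge c$. Thus $\sum_k|\alpha_k|\ge c\delta^{-3/2}$ in general, and $\sum_k|\alpha_k|\ge c\delta^{-2}$ for isotropic primitives. This proves both Gaussian lower bounds.

### C.3 Lower Bound for Linear Spaces

For $1\le k\le1/\delta$, let $\lambda\in[-1,0)$ solve $\lambda=\nu(\lambda^2-k^2)$. Kovasznay's flow [26]

$$
u=\big(1+\alpha e^{\lambda x_1}\cos kx_2,\ -\alpha(\lambda/k)e^{\lambda x_1}\sin kx_2\big)
$$

is an exact solution. Its speed on $B_2$ is close to $1$ for a fixed small $\alpha>0$.

Let $\mathcal K$ contain one vector from each pair $\pm\mathbf k\in2\pi\mathbb Z^2$ with $0<|\mathbf k|\le1/\delta$. Then $|\mathcal K|\asymp\mathrm{Re}$. For $\mathbf k\in\mathcal K$, rotate the flow with $k=|\mathbf k|$ so that its second axis points along $\mathbf k$. Call the result $u_{\mathbf k}$, and call its first axis $e_{\mathbf k}$. The fields

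$$
\Psi_{\mathbf k}=\sqrt2\cos(\mathbf k\cdot x)\,e_{\mathbf k}\,\mathbf 1_{[-1/2,1/2]^2}
$$

are orthonormal, and $\langle u_{\mathbf k},\Psi_{\mathbf k}\rangle\ge c$.

For a subspace $\mathcal W$ with orthogonal projection $P_{\mathcal W}$, this implies $c\le\operatorname{dist}(u_{\mathbf k},\mathcal W)+C\|P_{\mathcal W}\Psi_{\mathbf k}\|$. Since $\sum_{\mathbf k}\|P_{\mathcal W}\Psi_{\mathbf k}\|^2\le\dim\mathcal W$,

$$
\frac1{|\mathcal K|}\sum_{\mathbf k\in\mathcal K}\operatorname{dist}(u_{\mathbf k},\mathcal W)^2\ge c-C\,\frac{\dim\mathcal W}{\mathrm{Re}}. \tag{24}
$$

This completes the proof of Theorem 2. ∎

## Appendix D. Estimation Theory

### D.1 Upper Bounds in Theorem 3

**Lemma 11.** *The functions on $2Q$ satisfying $|\partial_\tau^jf|+|\partial_\tau^j\partial_\psi f|\le1$ for $0\le j\le4$ have $\log\mathcal N(\varepsilon)\le C/\varepsilon$ in $L^\infty(Q)$.*

*Proof.* Multiply by a cutoff in $\tau$ and expand in a Fourier series in $\tau$. The $k$th coefficient has $W^{1,\infty}$ norm at most $C(1+|k|)^{-4}$ as a function of $\psi$. Approximate it within $c\varepsilon(1+|k|)^{-2}$, using zero when this tolerance exceeds the norm bound. By (T6), the logarithmic cost is at most $C\varepsilon^{-1}(1+|k|)^{-2}$. Both the errors and the costs are summable. ∎

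There are boundedly many charts and choices of axes. It suffices to treat one chart with a fixed axis.

Suppose two flows satisfy $|Y-Y'|\le h$ on $Q$. Since $Y_\psi\ge1$, their stream functions differ by at most $h$ at each point of $B_\ell(x_0)$.

**Pressure.** By (19) and Lemma 11, the flows split into $e^{C/\varepsilon}$ groups within which $Y$ and $p$, as functions on $Q$, agree to within $\varepsilon$. Since $|p_\psi|\le C$, the physical pressures in a group agree to within $C\varepsilon$.

**Velocity.** Fix an integer $J\ge2/\kappa$. Apply Lemma 11 at accuracy $\delta$ to $\partial_\tau^jY$ for $0\le j\le J$. This splits the flows into $e^{C_J/\delta}$ groups. Each group has a member $Y_0$ such that all its members satisfy $|\partial_\tau^j(Y-Y_0)|\le\delta$ for $j\le J$.

The function $(Y-Y_0)/\delta$ is then bounded in $C^J$ in the variables $(\tau,s)$. Its pure $\tau$-derivatives are bounded by construction. Its other derivatives are bounded by (18), because $\partial_sY/\delta=1/u_1$. The velocity is also bounded in $C^J$ in these variables.

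In the variables $(\tau,s)$, the set $Q$ is a union of $O(1/\delta)$ squares of fixed size. By (T6), each group splits into $\exp(C_J\delta^{-1}\varepsilon^{-2/J})$ subgroups within which $|Y-Y'|\le\varepsilon\delta$ and $|u-u'|\le\varepsilon$ on $Q$.

For two flows in a subgroup, the values of $s$ at a given physical point differ by at most $\varepsilon$. Since $|u_s|\le C$, their physical velocities differ by at most $C\varepsilon$. ∎

### D.2 Upper Bounds in Theorem 4 and Corollary 5

Let $\mathcal F$ be a finite, uniformly bounded class, and let $f_*$ be a bounded target observed at independent uniform locations. Least squares over $\mathcal F$ minimizes the sample mean $\bar L_f$ of

$$
L_f=|f-f_*|^2(x)-2\sigma\,n\cdot(f-f_*)(x).
$$

Put $d_f=\mathbb EL_f$ and $\lambda=c/(1+\sigma^2)$. Integrating first over the noise gives

$$
\mathbb Ee^{-\lambda L_f}\le\mathbb Ee^{-\lambda|f-f_*|^2/2}\le e^{-\lambda d_f/4}.
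$$

By Jensen's inequality, $\mathbb E\max_f(d_f/4-\bar L_f)\le\log|\mathcal F|/(\lambda N)$. Also $\mathbb E\min_f\bar L_f\le\min_fd_f$. Hence

$$
\mathbb E\|\hat f-f_*\|_2^2\le4\min_{f\in\mathcal F}\|f-f_*\|_2^2+C(1+\sigma^2)\frac{\log|\mathcal F|}N. \tag{25}
$$

Apply (25) to the nets of Theorem 3. For the velocity, take $\varepsilon^2=(1+\sigma^2)\mathrm{Re}^{1/2}/N$. For the pressure, take $\varepsilon^3=(1+\sigma^2)/N$. If the resulting $\varepsilon$ exceeds $1$, use the zero estimator. This proves the upper bounds on $R_u$ and $R_p$.

**Linear estimators.** Given its layout, an affine estimator takes values in a space of dimension at most $3N+1$. Inequality (24), averaged over the layout, gives its lower bound. Conversely, averaging $C_{\varepsilon,\sigma}$ readings in each square of side $c\varepsilon\delta$ gives risk at most $\varepsilon^2$.

**Proof of Corollary 5.** Tile the plane by squares of side $r/4$. Suppose a square contains a point $x$ with $B_r(x)\subset\Omega\cap\{|u|\ge m\}$. Then the disc of radius $r/2$ about its center lies in $B_r(x)$. After rescaling, Theorem 3 applies on that square with viscosity $4\nu/r$. The remaining squares meet $\Omega$ in total area at most $\varepsilon^2$.

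Let $\mathcal F$ consist of the fields that equal, on each square, either zero or an element of a sufficiently fine net. Then $\log|\mathcal F|\le C_{\Omega,r,\varepsilon}\mathrm{Re}^{1/2}$ and $\min_{\mathcal F}\|f-u\|_2^2\le2\varepsilon^2$. Apply (25). ∎

### D.3 An Exponentially Large Family of Exact Flows

We construct flows carrying an arbitrary sequence of weak wakes and jets. Their streamlines may move by many layer widths, so we work in streamline coordinates.

**Lemma 12.** *There are absolute constants $\alpha_0,\delta_0,c,C>0$ with the following property. For $\delta\le\delta_0$ and $0<\alpha\le\alpha_0$, there are $M\asymp1/\delta$ and steady Navier–Stokes flows $(u^\xi,p^\xi)$ in $B_2$, indexed by $\xi\in\{\pm1\}^M$, such that:*

1. *$|u^\xi-e_1|\le C\alpha$ on $B_2$, $p^\xi(0)=0$, and $|p^\xi|\le C\alpha$ on $B_1$.*
2. *For every $v\in L^2(B_1)$ and uniformly random $\xi$, $\ \mathbb P(\|u^\xi-v\|_2\le c\alpha)\le2e^{-M/16}$.*

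*Proof.* **Step 1: reduction.** Seek $Y=\psi+\zeta(\tau,\psi)$ with small gradient $z=\tilde\nabla\zeta$. The corresponding velocity $u=(1,z_1)/(1+z_2)$ is divergence free in physical coordinates. By (9),

$$
w=\tilde D\cdot F(z),\qquad F(z)=\big(u_2,\tfrac12(1-|u|^2)\big)=z+O(|z|^2).
$$

It remains to solve (10) for $|\tau|<2$. With $\mathcal L=\partial_\tau-\tilde D\cdot\tilde D$, this equation is

$$
\mathcal Lw=\tilde D\cdot\big((A-I)\tilde Dw\big). \tag{26}
$$

Both $F$ and $A$ are analytic near $z=0$, and $A=I$ at $z=0$.

**Step 2: two uniformly bounded operators.** Let $\mathcal X$ be the Banach algebra of series $f=\sum_{k\in\mathbb Z}e^{ik\tau}f_k(s)$ with $\sum_k\|f_k\|_{C_b(\mathbb R)}<\infty$. Let $\mathcal X^2$ consist of the functions with $f,\tilde Df,\tilde D^2f\in\mathcal X$. It is a Banach algebra with a constant independent of $\delta$.

Define $\Pi$ on vector fields as follows. On a mode $k\ne0$, it has symbol $(k,l)\otimes(k,l)/(k^2+l^2)$, where $l$ is dual to $\psi$. On the zero mode, it keeps only the second component. The entries of the symbol are Fourier transforms of measures of total variation at most $2$, so $\Pi$ is uniformly bounded on $\mathcal X^2$. It preserves divergence, and its values are gradients on $\mathbb R^2$.

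On a mode $k\ne0$, $\mathcal L$ acts as $\mu_k-\partial_s^2$, where $\mu_k=ik+\delta^2k^2$. Its inverse is convolution with $e^{-\sqrt{\mu_k}|s|}/(2\sqrt{\mu_k})$. We have $|\arg\mu_k|\le\pi/2$ and $|\mu_k|\ge\max\{1,\delta^2k^2\}$. For $j\le2$, the operator $\partial_s^j(\mu_k-\partial_s^2)^{-1}$ has norm at most $C|\mu_k|^{j/2-1}$ on $C_b$.

Choose a smooth $2\pi$-periodic function $\chi(\tau)$ with mean $1$ that vanishes on $[-2,2]$. Then

$$
\mathcal Ef=\mathcal L^{-1}(f-\chi f_0)
$$

is uniformly bounded from $\mathcal X$ to $\mathcal X^2$, and $\mathcal L\mathcal Ef=f$ for $|\tau|<2$.

**Step 3: the linear pattern.** Choose $b\in C_c^\infty(1,2)$ with integral $1$. Choose $\chi_1\in C_c^\infty(-\pi,\pi)$ equal to $1$ on $[-2,2]$. Define, periodically in $\tau$,

$$
\phi_*(\tau,s)=\chi_1(\tau)\int b(k)\,e^{\lambda(k)\tau}\,\frac{\sin ks}k\,dk,\qquad \lambda(k)=\frac{-2k^2}{1+\sqrt{1+4\delta^2k^2}} .
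$$

Then $\mathcal L\phi_*=0$ for $|\tau|<2$, and $\partial_s\phi_*(0,0)=1$. All derivatives of $\phi_*$ decay rapidly in $s$, uniformly in $\delta$.

Put

$$
M=\Big\lfloor\frac1{4\Lambda\delta}\Big\rfloor,\qquad \phi^\xi=\sum_{j=1}^M\xi_j\,\phi_*(\tau,s-j\Lambda).
$$

For suitable absolute constants $\Lambda\ge1$ and $\gamma\in(0,\frac14)$, we have $\|\tilde D\phi^\xi\|_{\mathcal X^2}\le C$ and

$$
\xi_j\,\partial_s\phi^\xi\ge\tfrac12\qquad\text{when }|\tau|\le\gamma\text{ and }|s-j\Lambda|\le\gamma. \tag{27}
$$

**Step 4: the nonlinear correction.** Consider the equation

$$
z=\alpha\tilde D\phi^\xi+\Pi\Big(z-F(z)+\mathcal E\big[(A-I)\,\tilde D\big(\tilde D\cdot F(z)\big)\big]\Big).
$$

On a small ball of radius $\rho$ in $\mathcal X^2$, the second term has size $O(\rho^2)$ and Lipschitz constant $O(\rho)$. For $\alpha\le\alpha_0$, the contraction principle gives a solution

$$
z=\alpha\tilde D\phi^\xi+O_{\mathcal X^2}(\alpha^2). \tag{28}
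$$

This solution is a gradient. Normalize its potential by $\zeta(0,0)=0$. Taking the divergence of the equation gives

$$
w=\tilde D\cdot\big(\alpha\tilde D\phi^\xi+\mathcal E[(A-I)\tilde Dw]\big).
$$

Applying $\mathcal L$ yields (26) in distributions for $|\tau|<2$.

Since $Y_\psi=1+O(\alpha)$, the change of coordinates is global. We obtain a $C^2$, hence smooth, Navier–Stokes flow in the strip $|x_1|<2$.

By (28), $u-e_1$ and $g$ are $O(\alpha)$. By (16), $H$ varies by $O(\alpha)$ along each streamline, and so does $p$. Moreover,

$$
p_\psi=g_2/u_1-\partial_\tau u_2
$$

has average $O(\alpha)$ over $|\tau|\le1$. Normalizing $p(0)=0$ proves assertion 1.

**Step 5: separation in physical coordinates.** Fix $|\tau|\le\gamma$, and let $h_j^\xi=Y(\tau,j\Lambda\delta)$. By (27) and (28), for small $\alpha_0$,

$$
\xi_j\big(1-u_1^\xi(\tau,x_2)\big)\ge\alpha/4\qquad\text{when }|x_2-h_j^\xi|\le\gamma\delta/2 .
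$$

These segments are disjoint and lie in $B_1$.

The sequence $j\mapsto h_j^\xi/\delta-j\Lambda$ has increments $O(\alpha)$ and size $O(M)$. By (T6), the sign vectors split into at most $\exp(C\alpha M+C\log M)$ classes within which $|h_j^\xi-h_j^{\xi'}|\le\gamma\delta/2$ for every $j$. For two members of one class, integration over the chord $x_1=\tau$ of $B_1$ gives

$$
\int|u^\xi-u^{\xi'}|^2\,dx_2\ge c\,\alpha^2\delta\;\#\{j:\xi_j\ne\xi_j'\}.
$$

Let $\mathcal B_\tau$ be the event that $\int|u^\xi-v|^2dx_2\le c_1\alpha^2$ on this chord. For small $c_1$, its intersection with each class lies in a Hamming ball of radius $M/4$. Such a ball has probability at most $e^{-M/8}$, by Hoeffding's inequality. After decreasing $\alpha_0$ and $\delta_0$, we get $\mathbb P(\mathcal B_\tau)\le e^{-M/16}$.

If $\|u^\xi-v\|_2^2\le\gamma c_1\alpha^2$, then $\mathcal B_\tau$ holds for at least half of the $\tau\in[-\gamma,\gamma]$. Fubini's theorem and Markov's inequality prove assertion 2. ∎

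### D.4 Lower Bounds in Theorems 3 and 4

Take $\alpha$ to be a small constant depending on $m$. By Lemma 12, covering the family by $L^2$ balls of radius $c\alpha$ requires at least $\frac12e^{M/16}$ balls. This proves the lower bound in Theorem 3.

For Theorem 4, fix any placement rule and any estimator. Let $\mathbb P$ be the joint law of a uniform $\xi$ and the data generated by $(u^\xi,p^\xi)$. Let $\mathbb Q$ be the law under which $\xi$ is uniform and the data are generated independently by the constant flow $(e_1,0)$.

Assertion 1 of Lemma 12 holds at every sensor location. The chain rule for relative entropy therefore gives

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le CN\alpha^2/\sigma^2,
$$

including for adaptive placements.

Let $\mathcal G$ be the event $\|\hat u-u^\xi\|_2\le c\alpha$. Assertion 2 gives $\mathbb Q(\mathcal G)\le2e^{-M/16}$. The data-processing inequality, as in Fano's method, gives

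$$
\mathbb P(\mathcal G)\Big(\frac M{16}-\log2\Big)\le\frac{CN\alpha^2}{\sigma^2}+\log2 .
$$

Choose $\alpha^2=c_2\min\{1,\sigma^2M/N\}$ with $c_2$ small. For large $\mathrm{Re}$, we obtain $\mathbb P(\mathcal G)\le\frac12$, so the risk is at least $c\alpha^2$. Since $M\asymp\mathrm{Re}^{1/2}$, this is the lower bound on $R_u$. ∎
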